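# Estimating the Volume of a Convex Body from $\exp(\widetilde\Theta(\sqrt d))$ Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we observe independent uniform points from an unknown convex body $K\subset\mathbb R^d$ and want to estimate its volume. Statisticians have studied this problem since [RR77], and the optimal rate is known when $d$ is fixed [Gay97, BR16]. In high dimensions, its sample complexity has remained open. Eldan [Eld11] showed that polynomially many points are not enough, while the known estimators start by reconstructing $K$, which takes $\exp(\Omega(d))$ points.

We show that the sample complexity is $\exp(\widetilde\Theta(\sqrt d))$. For relative error $\varepsilon$, we prove that $\exp\big(O(\sqrt{d\log(d/\varepsilon)\log d})\big)$ points suffice and that $\exp\big(\Omega(\sqrt{d\log(d/\varepsilon)})\big)$ points are necessary. The upper bound rests on a structural result: every convex body almost contains a well-spread distribution generated by a polynomial map of degree $\widetilde O(\sqrt d)$. The same estimator recovers the survival probability of any known log-concave distribution truncated to an unknown convex set.

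## 1 Introduction

A learner who sees only positive examples never observes what was excluded. One of the most basic things it may want to know is the size of the set the examples came from. Over a finite domain, this is support-size estimation, which needs fewer samples than learning the distribution [VV11]. In truncated statistics, the corresponding quantity is the fraction of the population that survives truncation, a parameter that governs the guarantees of most estimators [DGTZ18, KTZ19].

We study this question for convex sets. There is an unknown convex body $K\subset\mathbb R^d$, and we receive independent points $x_1,\dots,x_n$ drawn uniformly from it. We have no negative examples and cannot ask whether a point of our choice lies in $K$. The goal is to output $\mathrm{vol}(K)$ up to a factor $1\pm\varepsilon$.

On the line this is easy, because the sample range is nearly all of $K$. In high dimensions the analogous idea fails: the convex hull of any $n$ points of a ball covers at most an $n2^{-d}$ fraction of it [Ele86]. With subexponentially many samples, almost none of the body can be certified to belong to it.

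**Prior Work.** With a membership oracle, the volume can be approximated in randomized polynomial time [DFK91]. With random points alone, the classical estimators correct the volume of the convex hull for the part it misses [RR77, Gay97, BR16]. Such estimators attain the optimal rate in fixed dimension, but their guarantees are vacuous for $n=\exp(o(d))$. Replacing the hull by a better reconstruction does not help. Goyal and Rademacher [GR09] proved that learning $K$ to constant accuracy needs $2^{\Omega(\sqrt d)}$ samples, and Kur, Dagan and Rakhlin [KDR19] raised this to $\exp(\Omega(d))$.

These lower bounds concern the whole body and say nothing about a single number such as its volume. Lovász (see [Eld11]), and Goyal and Rademacher, asked whether polynomially many points determine the volume. Eldan [Eld11] answered in the negative, with a lower bound of the form $\exp(d^{\kappa})$ for a small constant $\kappa>0$. To our knowledge, no estimator using $\exp(o(d))$ samples was known.

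> **Main Question.** How many uniform points are needed to estimate the volume of a convex body in $\mathbb R^d$? Can it be done with far fewer points than learning the body requires?

**Our Contributions.** We determine the logarithm of the sample complexity up to a factor $O(\sqrt{\log d})$.

**Theorem 1.1 (Informal; see Theorems 3.1 and 3.2).** *The volume of every convex body in $\mathbb R^d$ can be estimated to relative error $\varepsilon$ from $\exp\big(O(\sqrt{d\log(d/\varepsilon)\log d})\big)$ uniform points. Every estimator with this guarantee needs $\exp\big(\Omega(\sqrt{d\log(d/\varepsilon)})\big)$ points.*

Three features of the result are worth noting.

1. The upper bound assumes only convexity. It needs no smoothness, no bound on the number of facets, and no information about the position of $K$.
2. The transition is abrupt. With $\exp(c\sqrt d)$ points, every estimator errs by a factor $\exp(\Omega(\sqrt d))$ on some body. With $d^{O(\sqrt d)}$ points, the relative error can be made $1/\mathrm{poly}(d)$.
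3. Lebesgue measure can be replaced by any known log-concave measure in the upper bound. For instance, we can estimate the Gaussian mass of an unknown convex set from truncated samples, however small that mass is.

Our results concern samples only. The estimator is not computationally efficient.

**Technical Overview.** We first recall an estimator that needs side information about $K$, and then explain how to do without it.

**Approach with a known inner distribution.** If $X$ is uniform on $K$ and $q$ is any probability density, then
$$\mathbb E\,q(X)=\frac{q(K)}{\mathrm{vol}(K)}.\tag{1}$$
This identity underlies reciprocal importance sampling [GD94]. It yields an estimate of the volume from $\mathrm{poly}(B/\varepsilon)$ samples if we know a density $q$ with two properties:

- **P1.** Almost all the mass of $q$ lies in $K$.
- **P2.** $q\le B/\mathrm{vol}(K)$.

The uniform density on the convex hull of a pilot sample satisfies P1. For the ball, however, it satisfies P2 only with $B\ge 2^d/n$.

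**Issue I: Finding a simple distribution inside $K$.** Let $\Psi$ be the optimal transport map from the standard Gaussian to the uniform distribution on $K$. We apply Gaussian noise of rate $t$ to the *input* of $\Psi$ and average the output. The averaged map still takes values in $K$, by convexity. The Jacobians of $\Psi$ are positive semidefinite, so concavity of $\log\det$ gives P2 with $B=e^{2td}$. Finally, averaging damps the high Hermite coefficients. The new map is therefore close to a polynomial of degree $\widetilde O(1/t)$, however complicated $K$ is.

**Issue II: Selecting it without negative examples.** Discretizing these polynomials gives a fixed family $\mathcal Q$ with $\log|\mathcal Q|=\exp(\widetilde O(1/t))$. We cannot test P1 for a given $q\in\mathcal Q$. But a violation of P1 can only decrease (1), so it suffices to maximize a clipped empirical version of (1) over $\mathcal Q$. This takes $\exp(O(td)+\widetilde O(1/t))$ samples, and the two terms balance at $t\approx d^{-1/2}$.

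**Issue III: Hiding the volume.** The lower bound follows the scheme of [Eld11]. We remove many small, randomly rotated pieces from a ball. With $e^L$ samples one cannot detect individual pieces, and sees only their average effect in an outer shell of width about $L/d$. We shape the pieces in two ways whose average effects differ by a constant factor throughout the shell. That factor changes the volume and cancels from the law of the samples. Convexity permits this until $L^2/d$ reaches the order of $\log(d/\varepsilon)$.

### 1.1 Related Works

**Learning Convex Sets.** Learning a body from uniform samples was proposed in [FJK96]. Polynomial-time algorithms are known for parallelepipeds [FJK96] and simplices [AGR13]. Under a Gaussian distribution, Klivans, O'Donnell and Servedio [KOS08] learn convex sets to constant error in time $d^{O(\sqrt d)}$ by truncating the Hermite expansion of the indicator. We also use Hermite truncation, but apply it to a transport map. In our model the indicator itself cannot be learned with so few samples [KDR19].

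**Normalizing Constants and Transport.** Fitting the density $q$ in (1) to data is used in Bayesian computation [MWPS21], where the unnormalized target density can be evaluated. Here its support is the unknown. Averaging transport maps and using concavity of the determinant goes back to McCann's displacement convexity [McC97]; see also [ADM99, AC11]. We apply this argument to noisy copies of a single map, in order to shorten its description.

**Random Convex Bodies.** Intersections of many random constraints give hard instances in [Naz03, KOS08]. Poisson families of rotated convex cuts with proportional radial profiles are due to Eldan [Eld11]. Our part is a parametrization of the cuts and a near-independence estimate that carry his scheme to the exponent $1/2$.

## 2 Preliminaries and Model

**Notation.** Throughout, $d\ge2$, logarithms are natural, and $c,C$ denote positive universal constants. We write $|x|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. The standard Gaussian density is $\gamma$, and $G\sim\gamma$. For $U:\mathbb R^d\to\mathbb R^d$, let $\|U\|=(\mathbb E|U(G)|^2)^{1/2}$. We identify a density with its measure. The total variation distance between densities is $\mathrm{TV}(p,q)=1-\int\min(p,q)$.

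**Log-Concavity.** A function $f:\mathbb R^d\to[0,\infty)$ is log-concave if $\log f$ is concave. We call a log-concave density *normalized* if its mean $m$ and covariance $\Sigma$ satisfy $|m|\le1$ and $\frac12I\preceq\Sigma\preceq2I$.

**Definition 2.1 (Mass Estimation from Positive Samples).** An instance consists of a known log-concave function $f$ and an unknown convex set $K$ with $Z=\int_Kf\in(0,\infty)$. The estimator receives independent samples from the density $p=f\mathbf 1_K/Z$ and must estimate $Z$.

Volume estimation is the case $f\equiv1$. The density $p$ is always log-concave.

## 3 Our Results

Our first result is the guarantee of Algorithm 1.

**Theorem 3.1 (Upper Bound).** *Let $de^{-d}\le\varepsilon\le1/2$ and $\delta\in(0,1/2)$. In the model of Definition 2.1, there is an estimator that uses at most*
$$\exp\Big(C\sqrt{d\log(d/\varepsilon)\log d}\Big)\cdot\log(1/\delta)$$
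*samples and, with probability at least $1-\delta$, outputs $\widehat Z\in[(1-\varepsilon)Z,(1+\varepsilon)Z]$.*

Our second result limits the accuracy attainable at each sample size.

**Theorem 3.2 (Lower Bound).** *Let $A=12000$ and $\log d\le L\le d/A$. No estimator, even a randomized one, that uses at most $e^L$ uniform samples can output $\widehat V$ satisfying*
$$\big|\log\widehat V-\log\mathrm{vol}(K)\big|\le\frac d{AL}\exp\Big(-\frac{AL^2}d\Big)$$
*with probability at least $2/3$ for every convex body $K\subseteq\mathbb B$.*

Let $n^\star(d,\varepsilon)$ be the least number of samples with which the volume of every convex body can be estimated to relative error $\varepsilon$ with probability $2/3$.

**Corollary 3.3.** *For all sufficiently large $d$ and all $de^{-d}\le\varepsilon\le1/2$,*
$$c\sqrt{d\log(d/\varepsilon)}\le\log n^\star(d,\varepsilon)\le C\sqrt{d\log(d/\varepsilon)\log d}.$$
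*Moreover, if $d\le n\le e^{c\sqrt d}$, then no estimator using $n$ samples approximates the volume of every convex body within a factor $\exp(cd/\log n)$ with probability $2/3$.*

---

**Algorithm 1: Estimating the mass of an unknown convex set**

*Input:* $\varepsilon$, the function $f$, and samples from $p$.

*Phase I: Normalize.*

1. From $Cd^2$ samples, compute the empirical mean $\widehat m$ and covariance $\widehat\Sigma$.
2. Transform all later samples by $x\mapsto\widehat\Sigma^{-1/2}(x-\widehat m)$. Replace $f(x)$ by $\det(\widehat\Sigma)^{1/2}f(\widehat m+\widehat\Sigma^{1/2}x)$.

*Phase II: Maximize over candidate densities.*

3. Set $t=\sqrt{\log(d/\varepsilon)\log(d)/d}$ and $B=e^{2td+6}$. Let $\mathcal Q$ be the family of Theorem 3.6 with $\xi=\varepsilon/4$.
4. Draw $n=\lceil8B^2\varepsilon^{-2}\log(400|\mathcal Q|)\rceil$ fresh samples $x_1,\dots,x_n$.
5. For $q\in\mathcal Q$ and $z>0$, define
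$$S_q(z)=\frac1n\sum_{i=1}^n\min\Big\{z\,\frac{q(x_i)}{f(x_i)},\,2B\Big\}.$$
6. Return $\widehat Z=\inf\{z>0:\max_{q\in\mathcal Q}S_q(z)\ge1\}$.

---

**Remark 3.4 (Polynomially Many Samples).** By the slicing theorem [KL25], $\det(\widehat\Sigma)^{1/2}$ approximates the volume within a factor $e^{O(d)}$. Corollary 3.3 shows that with $\mathrm{poly}(d)$ samples, no estimator does better than $e^{\Omega(d/\log d)}$.

**Outline of This Section.** Section 3.1 states the structural results behind the family $\mathcal Q$, and Section 3.2 describes the hard instances. The proofs are in Appendices C and D.

### 3.1 A Small Family of Inner Distributions

Let $p$ be a log-concave density. Let $\Psi$ be the Brenier map from $\gamma$ to $p$, that is, the gradient of a convex function such that $\Psi(G)\sim p$. For $t>0$, define its Ornstein–Uhlenbeck average
$$T(g)=\mathbb E\,\Psi\big(e^{-t}g+\sqrt{1-e^{-2t}}\,G\big).\tag{2}$$

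**Key Lemma: Averaging Preserves Spread.** Replacing $\Psi$ by $T$ can concentrate the distribution by a factor of at most $e^{2td}$, at every point.

**Lemma 3.5.** *The random vector $T(G)$ has a density that is at most $e^{2td}p$ everywhere.*

Since $T$ is close to a low-degree polynomial, one family of densities serves all $p$.

**Theorem 3.6 (Inner Distributions).** *For $t>0$ and $\xi\in(0,1/2)$, there is a finite family $\mathcal Q$ of probability densities, depending only on $d,t,\xi$, with*
$$\log|\mathcal Q|\le\exp\Big(C\Big(1+\frac{\log d}t\Big)\log\frac d\xi\Big),$$
*such that for every normalized log-concave density $p$, some $q\in\mathcal Q$ satisfies*
$$\int\min\{q,\,e^{2td+6}p\}\ge1-\xi.$$

The density $q$ need not be close to $p$. It may occupy only an $e^{-O(td)}$ fraction of $K$, which is why the theorem is consistent with the exponential lower bound for learning.

### 3.2 Bodies with Similar Samples and Different Volumes

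For a concave, nonincreasing $h:[0,1]\to(0,\infty)$ and a Poisson process $\Pi$ on the unit sphere, consider
$$K=\{x\in\mathbb B:\ \langle a,x\rangle\le h(|x|)\text{ for all }a\in\Pi\}.\tag{3}$$
The function $x\mapsto-h(|x|)$ is convex, so $K$ is convex. A point $x$ lies in $K$ with probability $e^{-\varphi(1/|x|)}$, where the *profile* $\varphi$ is determined by $h$ and the intensity of $\Pi$.

We work backward from $\varphi$ to $h$. In our range of parameters, $h$ has the required shape whenever $\log\varphi$ is convex and decreases at a rate that is a large multiple of $L$. Both $Me^{-\kappa(y-1)}$ and $Me^{-\kappa(y-1)}+\Delta$ meet these conditions for a suitable $\kappa=\Theta(L)$, as long as the exponential term is at least $\Delta$. The two resulting volumes differ by a factor close to $e^\Delta$.

## 4 Conclusion

Estimating the volume of a convex body from uniform points takes $\exp(\widetilde\Theta(\sqrt d))$ samples, whereas learning the body takes exponentially many. The saving is possible because a simple distribution inside the body is enough to measure it.

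Three questions remain. The first is to close the factor $\sqrt{\log d}$ between the two exponents. The second is whether the running time, and not only the sample size, can be made $\exp(\widetilde O(\sqrt d))$. The third is whether the factor $\exp(\widetilde O(d/\log n))$ is achievable for all sample sizes $n$ below the threshold.

## Appendix A. Further Consequences of Theorem 3.1

### A.1 The Gaussian Case

Take $f$ to be a known Gaussian density. Theorem 3.1 then estimates the survival probability of an unknown convex set to relative error $1/\mathrm{poly}(d)$ from $d^{O(\sqrt d)}$ truncated samples. The bound does not depend on the survival probability. Methods that first learn the set use polynomials whose degree grows polynomially in the inverse accuracy and the inverse survival probability [KOS08, KTZ19].

### A.2 Generating New Points of the Set

**Corollary A.1.** *Let $\widehat q$ maximize $S_q(\widehat Z)$ in Algorithm 1. With probability at least $0.98$, in the coordinates of Phase II, we have $\widehat q(K)\ge1-2\varepsilon$ and $\widehat q(E)\le2\varepsilon+2B\,p(E)$ for every measurable $E$.*

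*Proof.* Work on the success event of Appendix C.3. By continuity and monotonicity, $S_{\widehat q}((1+\varepsilon)Z)\ge S_{\widehat q}(\widehat Z)\ge1$. By (6) and the deviation bound there,
$$(1+\varepsilon)\int\min\{\widehat q,2Bp\}\ge\int\min\{(1+\varepsilon)\widehat q,2Bp\}\ge1-\varepsilon/2.$$
Hence $\int\min\{\widehat q,2Bp\}\ge1-2\varepsilon$, which implies both claims. ∎

## Appendix B. Additional Preliminaries

### B.1 Results from Previous Works

**Fact B.1** ([Bre91, McC97]; see [Vil03, Theorems 2.12 and 4.8]). *Let $p$ be a density with finite second moments. There is a convex $\Phi:\mathbb R^d\to\mathbb R$ such that $\Psi=\nabla\Phi$ satisfies $\Psi(G)\sim p$. The distributional Hessian $D^2\Phi$ is a positive semidefinite matrix-valued measure. If $H$ is the density of its absolutely continuous part, then*
$$p(\Psi(y))\det H(y)=\gamma(y)\qquad\text{for almost every }y.$$

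**Fact B.2** ([LV07, Theorems 5.14 and 5.22]). *Let $p$ be a log-concave density on $\mathbb R^d$ with mean zero and identity covariance. Then $p$ is bounded, and $p(x)\ge e^{-4d}\sup p$ for $|x|\le1/9$. Each coordinate has fourth moment at most $C$.*

We also use the Hermite decomposition. A map with $\|\Psi\|<\infty$ is an orthogonal sum $\sum_{j\ge0}\Psi_j$, where $\Psi_j$ is a polynomial map of degree at most $j$ and $\Psi_0=\mathbb E\Psi(G)$. The map (2) equals $\sum_je^{-tj}\Psi_j$.

### B.2 Spherical Caps

Let $\sigma$ be the uniform probability measure on the unit sphere. Write $\mathrm{cap}(u)=\sigma\{a:a_1>u\}$, and put $\psi(u)=-\log\mathrm{cap}(u)$ for $u\in[0,1)$.

**Lemma B.3.** *Let $d\ge4$.*

1. *$\psi$ is a convex increasing bijection from $[0,1)$ to $[\log2,\infty)$.*
2. *$\psi(u)\ge du^2/2$. If $u^2\le1/2$, then $\psi(u)\le du^2+\log(2d)$.*
3. *If $\psi(u)\le d/16$, then $u^2\le1/8$ and $u\psi'(u)\le8\psi(u)+\log(2d)$.*

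*Proof.* The density of $a_1$ is proportional to $(1-u^2)_+^{(d-3)/2}$, which is log-concave. So its tail function is log-concave, and item 1 follows.

The bound $\mathrm{cap}(u)\le e^{-du^2/2}$ is [Bal97, Lemma 2.2]. For the other direction, let $\omega_k$ be the volume of the $k$-dimensional unit ball. A cap has at least the area of its base, and $\omega_d\le2\omega_{d-1}$. Hence
$$\mathrm{cap}(u)\ge\frac{\omega_{d-1}(1-u^2)^{(d-1)/2}}{d\,\omega_d}\ge\frac{(1-u^2)^{d/2}}{2d}.$$
Item 2 follows from $-\log(1-v)\le2v$ on $[0,1/2]$.

For item 3, item 2 gives $u^2\le1/8$. By convexity and item 2,
$$u\psi'(u)\le\psi(2u)-\psi(u)\le4du^2+\log(2d)\le8\psi(u)+\log(2d).\qquad∎$$

## Appendix C. Detailed Proof of the Upper Bound (Theorem 3.1)

### C.1 Proof of Lemma 3.5 (Averaging Preserves Spread)

Let $\Phi,\Psi,H$ be as in Fact B.1, and put $\rho=e^{-t}$. Fix $g\in\mathbb R^d$. Let $Y=\rho g+\sqrt{1-\rho^2}\,G$, and let $k_g$ be its density.

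**Step 1: The Jacobian of $T$.** Since $1-\rho^2<1$, the function $k_g(y)$ and each of its derivatives in $g$ are bounded by a constant multiple of $\gamma(y)$, locally uniformly in $g$. As $\|\Psi\|<\infty$, the map $T(g)=\int\Psi k_g$ is smooth. Using $\nabla_gk_g=-\rho\nabla_yk_g$, we get
$$\partial_iT_j(g)=-\rho\int\partial_j\Phi(y)\,\partial_{y_i}k_g(y)\,dy.$$
Let $\chi$ be a smooth compactly supported function with values in $[0,1]$ that equals $1$ near the origin, and let $\chi_R(y)=\chi(y/R)$. By dominated convergence,
$$\partial_iT_j(g)=-\rho\lim_{R\to\infty}\int\partial_j\Phi\;\partial_{y_i}(\chi_Rk_g)\,dy=\rho\lim_{R\to\infty}\int\chi_Rk_g\;d(D^2\Phi)_{ij}.$$
Thus $\nabla T(g)$ is symmetric. The singular part of $D^2\Phi$ is positive semidefinite, so Fatou's lemma, applied to each quadratic form, gives
$$\nabla T(g)\succeq\rho\,\mathbb E\,H(Y).\tag{4}$$
In particular, $H(Y)$ is integrable.

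**Step 2: Jensen's inequality.** By Fact B.1, almost surely $H(Y)$ is positive definite and
$$\log\det H(Y)+\log p(\Psi(Y))=\log\gamma(Y).\tag{5}$$
The first term lies between $\log\gamma(Y)-\log\sup p$ and $\operatorname{tr}H(Y)$, so it is integrable. Hence the second term is integrable too. Both $\log\det$ and $\log p$ are concave, so (4) and Jensen's inequality give
$$\log\det\nabla T(g)\ge-td+\mathbb E\log\det H(Y),\qquad\log p(T(g))\ge\mathbb E\log p(\Psi(Y)).$$
Add these inequalities, and use (5) and $\mathbb E|Y|^2=\rho^2|g|^2+(1-\rho^2)d$:
$$\log\big[p(T(g))\det\nabla T(g)\big]\ge-td+\log\gamma(g)+\frac{1-\rho^2}2\big(|g|^2-d\big)\ge\log\gamma(g)-2td.$$
The last step uses $1-\rho^2\le2t$.

**Step 3: Change of variables.** By (4), $\nabla T$ is positive definite everywhere. So $\langle T(g)-T(g'),g-g'\rangle>0$ for $g\ne g'$, and $T$ is a diffeomorphism onto an open set. The density of $T(G)$ vanishes outside this set. At the point $T(g)$ it equals $\gamma(g)/\det\nabla T(g)$, which is at most $e^{2td}p(T(g))$ by Step 2. ∎

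### C.2 Proof of Theorem 3.6 (Inner Distributions)

**The family.** Let $W$ be uniform on $[-r,r]^d$ and independent of $G$, where $r=1/(13d^{3/2})$. For a map $U$, let $q_U$ be the density of $U(G)+W$. Shifting $W$ by a vector $v$ changes its law by at most $\sum_i|v_i|/(2r)\le7d^2|v|$ in total variation. Conditioning on $G$ therefore gives
$$\mathrm{TV}(q_U,q_{U'})\le7d^2\|U-U'\|.$$

Set $\eta=\xi/(7d^2)$ and $\ell=\lceil t^{-1}\log(2\sqrt{3d}/\eta)\rceil$. The polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree at most $\ell$ form a Euclidean space under $\|\cdot\|$, of dimension
$$D=d\binom{d+\ell}\ell\le(d+1)^{\ell+1}.$$
Its ball of radius $\sqrt{3d}$ has an $(\eta/2)$-net $\mathcal U$ of size at most $(1+4\sqrt{3d}/\eta)^D$. Put $\mathcal Q=\{q_U:U\in\mathcal U\}$. Then $\log|\mathcal Q|\le(d+1)^{\ell+1}\log(1+4\sqrt{3d}/\eta)$, which gives the stated size bound.

**A density dominated by $p$.** Let $p$ be normalized with mean $m$, and let $T$ be as in (2). Put $s=1/d$ and $U=(1-s)T+sm$. Then
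$$U(G)+W=(1-s)T(G)+s(m+dW).$$
Condition on $W$, and let $b=m+dW$. We have $|b-m|\le1/13$, and so $|\Sigma^{-1/2}(b-m)|\le\sqrt2/13<1/9$. By Fact B.2, $p(b)\ge e^{-4d}\sup p$. For $x=(1-s)y+sb$, log-concavity gives
$$p(x)\ge p(y)^{1-s}p(b)^s\ge e^{-4}p(y).$$
By Lemma 3.5, the conditional density of $U(G)+W$ at $x$ is at most
$$(1-s)^{-d}e^{2td}p(y)\le4e^4e^{2td}p(x)\le e^{2td+6}p(x).$$
Averaging over $W$ shows that $q_U\le e^{2td+6}p$.

**Approximating it within the family.** Since $p$ is normalized, $\|\Psi\|^2=|m|^2+\operatorname{tr}\Sigma\le3d$. Also
$$U=\Psi_0+(1-s)\sum_{j\ge1}e^{-tj}\Psi_j.$$
The truncation of this sum at degree $\ell$ has norm at most $\sqrt{3d}$. Its distance from $U$ is at most $e^{-t\ell}\sqrt{3d}\le\eta/2$. So some $U'\in\mathcal U$ has $\|U-U'\|\le\eta$, and
$$\int\min\{q_{U'},e^{2td+6}p\}\ge\int\min\{q_{U'},q_U\}\ge1-7d^2\eta=1-\xi.\qquad∎$$

### C.3 Putting Everything Together

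*Proof of Theorem 3.1.*

**Phase I.** Let $m,\Sigma$ be the mean and covariance of $X\sim p$, and let $X'=\Sigma^{-1/2}(X-m)$. By Fact B.2, $\mathbb E|X'|^4\le Cd^2$. With $n_0$ samples, the empirical mean of $X'$ has expected squared norm $d/n_0$. Its empirical second-moment matrix has expected squared Frobenius distance at most $Cd^2/n_0$ from $I$.

Take $n_0$ to be a large multiple of $d^2$. By Markov's inequality, both errors are at most $1/4$ with probability $0.99$. In that case $\frac12\Sigma\preceq\widehat\Sigma\preceq2\Sigma$ and $|\widehat\Sigma^{-1/2}(m-\widehat m)|\le1$. So the transformed density is normalized. The transformation of $f$ leaves $Z$ unchanged. We condition on this event and keep the names $p,f,K$.

**Phase II.** Where $p>0$ we have $f=Zp$. Hence
$$\mathbb E\,S_q(z)=\int\min\Big\{\frac zZ\,q,\ 2Bp\Big\}.\tag{6}$$
Let $z_\pm=(1\pm\varepsilon)Z$. For every $q\in\mathcal Q$, (6) gives $\mathbb E\,S_q(z_-)\le1-\varepsilon$. For the density $q$ supplied by Theorem 3.6,
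$$\mathbb E\,S_q(z_+)\ge(1+\varepsilon)\int\min\{q,Bp\}\ge(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2.$$

The summands of $S_q(z)$ lie in $[0,2B]$. By Hoeffding's inequality, all the values $S_q(z_\pm)$ are within $\varepsilon/2$ of their means, except with probability
$$4|\mathcal Q|\exp\big(-n\varepsilon^2/(8B^2)\big)\le0.01.$$
On this event, $\max_qS_q(z_-)<1\le\max_qS_q(z_+)$. Each $S_q$ is nondecreasing, so $z_-\le\widehat Z\le z_+$.

**Sample size.** Write $\Lambda=\log(d/\varepsilon)$, so that $\log d\le\Lambda\le d$. With $t=\sqrt{\Lambda\log(d)/d}$,
$$\log(n_0+n)=O\Big(td+\Lambda+\frac{\Lambda\log d}t\Big)=O\big(\sqrt{d\Lambda\log d}\big).$$
One run succeeds with probability at least $0.98$. The median of $O(\log(1/\delta))$ independent runs succeeds with probability at least $1-\delta$. ∎

## Appendix D. Detailed Proof of the Lower Bound (Theorem 3.2)

Fix $L$ with $\log d\le L\le d/12000$. These conditions force $d>10^5$ and $L>11$. Set
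$$N=e^{49L},\quad\kappa=1000L,\quad M=\frac d{4\kappa},\quad\tau=\frac{12L}d,\quad y_0=1+\tau,\quad\Delta=Me^{-\kappa\tau}.$$
The error in Theorem 3.2 is exactly $\Delta/3$. Since $\kappa\tau\le L$ and $M\ge3$, we have
$$e^{-L}\le\Delta\le M\le d/4000,\qquad\tau\le1.\tag{7}$$

### D.1 Constructing the Bodies

For $j\in\{0,1\}$ and $y\in[1,y_0]$, define
$$\varphi_j(y)=Me^{-\kappa(y-1)}+j\Delta,\qquad u_j(y)=\psi^{-1}\big(\log N-\log\varphi_j(y)\big).$$
On this interval, $\Delta\le\varphi_j\le2M\le e^L$. So $u_j$ is well defined and
$$48L\le\psi(u_j(y))\le50L\le d/16.$$
Lemma B.3 then gives, for $u=u_j(y)$ with $y\in[1,y_0]$,
$$\frac1{d-2}\le\frac{46L}d\le u^2\le\frac18,\qquad u\psi'(u)\le402L\le\frac\kappa2.\tag{8}$$
For $y>y_0$, set $u_j(y)=u_j(y_0)\,y/y_0$ and $\varphi_j(y)=N\,\mathrm{cap}(u_j(y))$. The identity $\varphi_j=N\,\mathrm{cap}(u_j)$ now holds on all of $[1,\infty)$.

Define $h_j(r)=r\,u_j(1/r)$ for $r\in(0,1]$. This function is constant on $(0,1/y_0]$, and we extend it to $r=0$ by continuity.

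**Lemma D.1.** *The function $u_j$ is increasing. The function $h_j$ is positive, concave and nonincreasing.*

*Proof.* On $[1,y_0]$, $\varphi_j$ is a sum of log-convex functions, so $-\log\varphi_j$ is concave. Since $\psi^{-1}$ is concave and increasing, $u_j$ is concave there. The exponential term of $\varphi_j$ is at least $\Delta$, so $(-\log\varphi_j)'\ge\kappa/2$. By (8),
$$u_j'(y)=\frac{(-\log\varphi_j)'(y)}{\psi'(u_j(y))}\ge u_j(y)\ge\frac{u_j(y)}y.$$
This has two consequences. First, $u_j$ is increasing and $u_j(y)/y$ is nondecreasing, so $h_j$ is nonincreasing. Second, the slope of $u_j$ does not increase at $y_0$, so $u_j$ is concave on $[1,\infty)$. The perspective $r\mapsto r\,u_j(1/r)$ of a concave function is concave. Positivity follows from (8). ∎

Let $\Pi$ be a Poisson process on the unit sphere with intensity $N\sigma$, and let $K_j$ be the set (3) with $h=h_j$. By Lemma D.1, $K_j$ is compact and convex, and it contains the ball of radius $h_j(1)>0$.

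For $x\in\mathbb B\setminus\{0\}$, write $\hat x=x/|x|$ and
$$C_x=\{a:\langle a,\hat x\rangle>u_j(1/|x|)\}.$$
Then $x\in K_j$ if and only if $\Pi$ misses $C_x$. Define
$$w_j(x)=\Pr[x\in K_j]=e^{-N\sigma(C_x)}=e^{-\varphi_j(1/|x|)},\qquad V_j=\int_{\mathbb B}w_j=\mathbb E\,\mathrm{vol}(K_j).$$
Let $\nu_j=w_j/V_j$, a rotation-invariant density on $\mathbb B$.

### D.2 Comparing the Averaged Bodies

**Lemma D.2.** *We have $\mathrm{TV}(\nu_0,\nu_1)\le e^{-3L}$ and $\log(V_0/V_1)\ge0.9\Delta$.*

*Proof.* We first show that $-y\varphi_j'(y)\le d/2$ for all $y>1$ other than $y_0$.

For $y<y_0$, this quantity is at most $2\kappa M=d/2$. For $y>y_0$, it equals $-Nu\,\mathrm{cap}'(u)$ with $u=u_j(y)$. The function $-u\,\mathrm{cap}'(u)$ is proportional to $u(1-u^2)_+^{(d-3)/2}$, which is nonincreasing when $u^2\ge1/(d-2)$. Writing $u_\ast=u_j(y_0)$ and using (8),
$$-y\varphi_j'(y)\le-Nu_\ast\mathrm{cap}'(u_\ast)=\varphi_j(y_0)\,u_\ast\psi'(u_\ast)\le2M\cdot\frac\kappa2\le\frac d2.$$

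Integrating this bound gives $w_j(x/y_0)\le y_0^{d/2}w_j(x)$ for $x\in\mathbb B$. Hence
$$\beta_j:=\nu_j\{|x|<1/y_0\}=\frac{y_0^{-d}}{V_j}\int_{\mathbb B}w_j(x/y_0)\,dx\le y_0^{-d/2}\le e^{-d\tau/4}=e^{-3L}.$$

On the shell $\{1/y_0\le|x|\le1\}$ we have $w_1=e^{-\Delta}w_0$. So $\nu_0$ and $\nu_1$ have the same conditional law on the shell, and $\mathrm{TV}(\nu_0,\nu_1)\le\max_j\beta_j\le e^{-3L}$.

Integrating over the shell gives $(1-\beta_1)V_1=e^{-\Delta}(1-\beta_0)V_0$. By (7),
$$\log(V_0/V_1)\ge\Delta-2e^{-3L}\ge0.9\Delta.\qquad∎$$

### D.3 The Samples Reveal Only the Averaged Body

The next lemma says that knowing $e^L$ points of the body barely changes its expected volume.

**Lemma D.3.** *Let $\theta=3e^{-4L}$. For every $1\le n\le e^L$ and all $x_1,\dots,x_n\in\mathbb B\setminus\{0\}$,*
$$\mathbb E\big[\mathrm{vol}(K_j)\ \big|\ x_1,\dots,x_n\in K_j\big]\le(1+\theta)V_j.$$

*Proof.* Let $E=\bigcup_iC_{x_i}$ and $J(x)=N\sigma(C_x\cap E)$. The conditioning event says that $\Pi$ misses $E$. Given this event, $x\in K_j$ with probability $e^{-N\sigma(C_x\setminus E)}=w_j(x)e^{J(x)}$. So it suffices to prove
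$$\mathbb E_{x\sim\nu_j}e^{J(x)}\le1+\theta.$$

Suppose first that $\langle\hat x,\hat x_i\rangle\le1/2$ for every $i$. Let $u=u_j(1)$, the minimum of $u_j$. Every $a\in C_x\cap C_{x_i}$ satisfies $\langle a,\hat x+\hat x_i\rangle>2u$, while $|\hat x+\hat x_i|\le\sqrt3$. Since $2/\sqrt3>8/7$,
$$\sigma(C_x\cap C_{x_i})\le\mathrm{cap}(8u/7).$$
Convexity of $\psi$ gives $\psi(8u/7)-\log2\ge\frac87(\psi(u)-\log2)$. Therefore
$$\mathrm{cap}(8u/7)\le(2\,\mathrm{cap}(u))^{8/7}\le(4M/N)^{8/7}\le(d/N)^{8/7}.$$
Summing over $i$,
$$J(x)\le n\,d^{8/7}N^{-1/7}\le e^{L+2L-7L}=e^{-4L},$$
and so $e^{J(x)}\le1+2e^{-4L}$.

For the remaining $x$, we use $J(x)\le N\sigma(C_x)\le2M$. Under $\nu_j$ the direction $\hat x$ is uniform, so these points have probability at most $n\,\mathrm{cap}(1/2)\le e^{L-d/8}$. By (7) and $d\ge12000L$, their contribution is at most $e^{L-d/8+2M}\le e^{-4L}$. ∎

Let $P_j$ be the law of $n$ points obtained by drawing $K_j$ once and then sampling independently and uniformly from it.

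**Lemma D.4.** *For $1\le n\le e^L$, we have $\mathrm{TV}(P_j,\nu_j^{\otimes n})\le3e^{-3L}$. Moreover, with probability at least $0.99$,*
$$|\log\mathrm{vol}(K_j)-\log V_j|\le\Delta/10.$$

*Proof.* The density of $P_j$ at $(x_1,\dots,x_n)\in\mathbb B^n$ is
$$\Pr[x_1,\dots,x_n\in K_j]\cdot\mathbb E\big[\mathrm{vol}(K_j)^{-n}\ \big|\ x_1,\dots,x_n\in K_j\big].$$
The first factor equals $\exp(-N\sigma(\bigcup_iC_{x_i}))$, which is at least $\prod_iw_j(x_i)$. By Jensen's inequality and Lemma D.3, the second factor is at least $((1+\theta)V_j)^{-n}$. Thus $P_j\ge(1+\theta)^{-n}\nu_j^{\otimes n}$, and the total variation distance is at most $n\theta\le3e^{-3L}$.

For the second claim, Lemma D.3 with one point gives
$$\mathbb E\,\mathrm{vol}(K_j)^2=\int_{\mathbb B}w_j(x)\,\mathbb E[\mathrm{vol}(K_j)\mid x\in K_j]\,dx\le(1+\theta)V_j^2.$$
By Chebyshev's inequality, $|\mathrm{vol}(K_j)/V_j-1|\le e^{-L}/20$ except with probability $1200e^{-2L}\le0.01$. On this event, the logarithms differ by at most $e^{-L}/10\le\Delta/10$. ∎

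### D.4 Putting Everything Together

*Proof of Theorem 3.2.* Suppose an estimator using $n\le e^L$ samples has logarithmic error at most $\Delta/3$ with probability $2/3$ on every convex body in $\mathbb B$. Run it on a draw from $P_j$. By Lemma D.4, with probability at least $0.66$,
$$|\log\widehat V-\log V_j|\le\Delta/3+\Delta/10<0.45\Delta.$$
By Lemma D.2, these events for $j=0$ and $j=1$ are disjoint. Hence $\mathrm{TV}(P_0,P_1)\ge0.32$. On the other hand, Lemmas D.2 and D.4 give
$$\mathrm{TV}(P_0,P_1)\le6e^{-3L}+ne^{-3L}\le7e^{-2L}<0.01,$$
a contradiction. ∎

*Proof of Corollary 3.3.* The upper bound is Theorem 3.1 with $f\equiv1$.

For the lower bound, let $\Lambda=\log(d/\varepsilon)\in[\log d,d]$ and $L=\sqrt{d\Lambda}/A$. For large $d$, we have $\log d\le L\le d/A$. Since $\sqrt d\ge\varepsilon e^{\Lambda/2}$, the error in Theorem 3.2 is
$$\sqrt{d/\Lambda}\;e^{-\Lambda/A}\ge\varepsilon\,\Lambda^{-1/2}e^{\Lambda/2-\Lambda/A}\ge2\varepsilon.$$
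An estimate with relative error $\varepsilon\le1/2$ has logarithmic error at most $2\varepsilon$. So $n^\star(d,\varepsilon)>e^L$.

Finally, if $d\le n\le\exp(\sqrt{d/A})$, apply Theorem 3.2 with $L=\log n$. The error there is at least $d/(eA\log n)$, which proves the last claim. ∎
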